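# Optimal rates of penalized robust-BD estimation for contaminated large dimensional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to make large dimensional regression and classification robust is to bound the influence of the response, downweight leverage points and add a penalty. We determine how much robustness this approach can deliver. Consider an $s$-sparse model with $p$ Gaussian covariates and contamination fraction $\epsilon$, and put $D=s\log(ep/s)$. When the response distribution is known, the smallest attainable contamination error has order $\min\{\epsilon D^{1/2},\epsilon^{1/2}\}$. When only its mean and variance functions are known, the order is $\min\{\epsilon^{1/2}D^{1/4},\epsilon^{1/3}\}$. Unrestricted estimates attain $\epsilon$ and $\epsilon^{1/2}$, respectively. The lower bounds hold in finite samples, for every penalty, and for all monotone or regular smooth losses, convex or not. A robust Bregman divergence with an explicit weight function attains them with no logarithmic gap.

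**Keywords** Bregman divergence · Huber contamination · Leverage points · Penalization · Quasi-likelihood

## 1 Introduction

Many robust procedures for generalized linear models minimize a weighted average loss plus a penalty. The loss controls outlying responses, the weight controls outlying covariates, and the penalty exploits sparsity. Extending the robust quasi-likelihood of Cantoni and Ronchetti (2001), Zhang, Zhu and Shen (2023) constructed such losses from an arbitrary Bregman divergence (BD). They proved oracle properties for the resulting "penalized robust-BD estimate" in a model that specifies only a mean and a variance function.

Those theorems concern uncontaminated data. The authors leave open the quantitative robustness of the estimate, the optimal weight function, and finite-sample theory. There is also a further difficulty: their bias correction is an expectation under the response distribution, which two moments do not determine.

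This paper finds the smallest error under contamination that can be obtained by choosing the loss, correction, weight and penalty together. For Gaussian covariates it is the clean-data rate $\sqrt{D/n}$ plus the entry in the middle column.

| Response distribution | Best penalized loss minimizer | Best estimate of any form |
|---|---|---|
| fully specified | $\min\{\epsilon D^{1/2},\ \epsilon^{1/2}\}$ | $\epsilon$ |
| mean and variance only | $\min\{\epsilon^{1/2}D^{1/4},\ \epsilon^{1/3}\}$ | $\epsilon^{1/2}$ |

- In Sect. 3, we give the lower bounds. The first requires no continuity, convexity, integrability or Fisher consistency of the loss. The second covers smooth redescending losses. Both allow any penalty, even one depending on all the observed covariates.
- In Sect. 4, we show that the robust-BD family contains a rate-optimal member. Its weight uses the $s$ largest coordinates of the covariate vector. In contrast, regular losses weighted by the Euclidean norm obtain no reduction of the contamination error from sparsity.
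- In Sect. 5, we compare with unrestricted estimates. Once $n$ is large, the gap is unbounded as $D\to\infty$ and $\epsilon\to0$.

The closest earlier results concern the asymptotic bias of unpenalized estimates. For linear models, Martin et al. (1989) optimized within M-estimates with general scale and within generalized M-estimates. Yohai and Zamar (1993) optimized within residual admissible estimates. The orders $\sqrt\epsilon$ and $\epsilon\sqrt p$ appear in that literature for separate classes. He and Simpson (1993) showed that locally linear functionals cannot be bias minimax in higher dimensions.

More recently, Chen et al. (2020) ruled out convex losses on specially constructed designs. Tian et al. (2026) proved dimension-dependent lower bounds for regularized multi-task estimation of Gaussian means. A cube root also occurs in Fan et al. (2024), for neural networks fitted with the Huber loss to heavy-tailed data. To our knowledge, matching bounds over losses, weights and penalties were not known for either row of the table.

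Section 2 defines the problem and Sect. 6 discusses limitations. Conditions and proofs are in the Appendix.

## 2 Penalized loss minimization under contamination

### 2.1 Model

Let $4\le s\le p$, $D=s\log(ep/s)$ and $\mathcal B=\{\beta\in\mathbb R^p:\|\beta\|_0\le s,\ \|\beta\|_2\le1\}$. A clean observation $(X,Y)\in\mathbb R^p\times\mathcal Y$ satisfies

$$\mathrm E(Y\mid X)=m(X^T\beta),\qquad \mathrm{var}(Y\mid X)=V(m(X^T\beta))=\sigma^2(X^T\beta),\tag{1}$$

where $\beta\in\mathcal B$, and the inverse link $m$ and variance function $V$ are known. We distinguish two cases, indexed by an exponent $\gamma$.

- **Case F** (fully specified, $\gamma=1$). The conditional law belongs to a known natural exponential family. Examples are logistic, Poisson and Gaussian regression.
- **Case Q** (quasi-likelihood, $\gamma=2$). Every conditional law satisfying (1) is allowed. Either $\mathcal Y=\mathbb R$, or the response is an overdispersed count, with $\mathcal Y=\{0,1,\dots\}$, $m(t)=e^t$, $V(\mu)=\phi\mu$ and $\phi>1$.

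For $0<\epsilon<1/2$, let $\mathcal P_\epsilon(\beta)$ contain all laws $(1-\epsilon)P_0+\epsilon Q$, with $P_0$ clean and $Q$ arbitrary. We observe $n$ independent draws from one such law.

Conditions A1–A2 in the Appendix cover standardized Gaussian and uniform covariates and the examples just named. Constants $c,C>0$ may depend on the model and on the constants in the conditions. They never depend on $n,p,s$ or $\epsilon$.

### 2.2 Criterion functions

We consider minimizers over $\mathbb R^p$ of

$$\ell_n(\beta)=\frac1n\sum_{i=1}^n\rho(X_i,Y_i,X_i^T\beta)+\mathrm{pen}(\beta;X_1,\dots,X_n).\tag{2}$$

Here $\rho$ is a real Borel function and $\mathrm{pen}$ takes values in $(-\infty,\infty]$. Both may be designed with knowledge of $n,p,s,\epsilon$, the model and the law of $X$. Put

$$H_{x,y,y'}(t)=\rho(x,y,t)-\rho(x,y',t).$$

Any bias correction that does not involve $y$ cancels from $H$.

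**Monotone losses.** We call $\rho$ *monotone* if $H_{x,y,y'}$ is nondecreasing for every $x$ and all $y<y'$.

Let $r(y,t)=\{y-m(t)\}/\sigma(t)$ be the Pearson residual. The robust-BD with concave generator $q$, weight $w\ge0$ and correction $g$ satisfies

$$\partial_t\rho=w(x)\{\psi(r(y,t))-g(t)\}\,q''(m(t))\,\sigma(t)\,m'(t).\tag{3}$$

It is monotone whenever $\psi$ is nondecreasing. For binary responses it suffices that $r\psi(r)\ge0$, which includes Tukey's function. All classical BDs and all convex functions of $y-t$ are monotone. So are all nonincreasing margin losses, including the hinge, exponential and misclassification losses. Every ingredient may vary with $x$.

**Regular losses.** We call $\rho(x,y,t)=w(x)\varrho(y,t)$ *$A$-regular* if, after positive rescaling:

1. $w\ge0$, $\mathrm Ew(X)=1$ and $\mathrm Ew^4(X)\le A$;
2. every $H_{y,y'}=\varrho(y,\cdot)-\varrho(y',\cdot)$ has an $A$-Lipschitz derivative with $|H'_{y,y'}|\le1$;
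3. $H'_{y,y'}(0)\ge1/A$ for some $y,y'$.

No shape is imposed. For example, Tukey's loss for the linear model is $A$-regular with the same $A$ for all tuning constants at least one.

### 2.3 Error and effective leverage

Put $\|v\|_\star=\max\{\|v\|_2,\|v\|_1/\sqrt s\}$. This combines the two usual errors of sparse estimation. It equals $\|v\|_2$ if $s=p$, and is at most $\sqrt2\|v\|_2$ if $v$ is $2s$-sparse. Let $\mathrm{Err}$ be the supremum of $\|\widehat\beta-\beta\|_\star$ over all minimizers of (2), with $\mathrm{Err}=\infty$ if no finite minimum is attained.

Let $\|x\|_{(s)}$ be the Euclidean norm of the $s$ coordinates of $x$ largest in magnitude, and put $\Lambda^2=\mathrm E\|X\|_{(s)}^2\ge s$. Then $\Lambda^2\asymp D$ for Gaussian covariates and $\Lambda^2\asymp s$ for bounded ones. Define

$$b_*=\min\{(\epsilon\Lambda)^{1/\gamma},\ \epsilon^{1/(1+\gamma)}\},\qquad\text{so that}\qquad b_*^\gamma\max(b_*,1/\Lambda)=\epsilon.\tag{4}$$

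## 3 Lower bounds for arbitrary penalties

**Theorem 1** (*monotone losses*). *Assume Conditions A1–A2. There are constants $c,C$ such that, if $n\epsilon\ge CD$, then for every monotone loss and every penalty, some $\beta\in\mathcal B$ and some law in $\mathcal P_\epsilon(\beta)$ give*

$$\mathrm P(\mathrm{Err}>cb_*)\ge1/3.$$

**Theorem 2** (*regular losses*). *Assume Condition A2 and $X\sim N(0,I_p)$. Allow the constants to depend on $A$.*

*(i) If $nb_*^\gamma\ge CD$, the conclusion of Theorem 1 holds for every $A$-regular loss and every penalty.*

*(ii) If moreover $w(x)$ depends only on $\|x\|_2$ and $n\epsilon\ge CD$, it holds with $\Lambda$ replaced by $\sqrt p$ in (4).*

Informally, two parameters at distance $b$ can generate samples that differ in only a fraction $b^\gamma$ of the responses. Each differing response typically changes the comparison between the parameters by order $b$. An outlier whose covariates have ordinary size, but point along the difference of the parameters, can change it by order $\min(1,\Lambda b)$. Balancing $b^{1+\gamma}$ against $\epsilon\min(1,\Lambda b)$ gives (4).

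The main obstacle to a proof is that the loss may jump at locations depending on $x$, and the penalty may steer the estimate toward those jumps. Lemma 4 uses a maximal inequality for the Radon transform to find a parameter near which few jumps can be reached in any direction.

**Remark 1.** The theorems apply with $p=s$, so knowing the true support does not remove the obstruction. Part (ii) covers the weight suggested in Sect. 6 of Zhang et al. (2023), when its medians and scales are set to their population values.

## 4 An optimal robust-BD estimate

Suppose $n\ge D$. Set $b=\max(b_*,\sqrt{D/n})\le1$ and $\tau=b^{1-\gamma}$, and let $\psi_\tau$ clip its argument to $[-\tau,\tau]$. In Case F put $g(t)=\mathrm E_t\psi_\tau(r(Y,t))$, where $\mathrm E_t$ refers to the law with mean $m(t)$. In Case Q put $g=0$. For a constant $T$, define

$$w(x)=\mathrm I(\|x\|_{(s)}\le T\Lambda),\qquad \chi(t)=\min\{1,(T+1-|t|)_+\},$$

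$$\rho(x,y,t)=w(x)\int_0^t\chi(v)\{g(v)-\psi_\tau(r(y,v))\}\,dv.\tag{5}$$

Let the penalty be zero on $\mathcal B$ and infinite elsewhere. The loss (5) is the robust-BD (3) with $q''(m(t))=-\chi(t)/\{\sigma(t)m'(t)\}$.

**Theorem 3** (*attainment*). *Assume Conditions A1–A2, and let $T$ be a sufficiently large constant. The loss (5) is monotone and is $A$-regular for a constant $A$. Uniformly over $\beta\in\mathcal B$ and $\mathcal P_\epsilon(\beta)$,*

$$\mathrm P\{\mathrm{Err}>B(b_*+\sqrt{D/n})\}\le C/B\qquad(B\ge1).$$

*The same bound holds if an adversary inspects a clean sample and replaces at most $n\epsilon$ observations.*

The weight gives the first term in (4), and the compact support of $q''$ gives the second. In Case F the estimate does not use $\epsilon$. In Case Q the unavailable correction is replaced by a growing clipping level, a device used for heavy tails by Sun et al. (2020).

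## 5 Comparison with unrestricted estimates

The following benchmark is of a known type; see Donoho and Liu (1988), Chen et al. (2018) and Gao (2020). We prove it so that the comparison is made under identical assumptions.

**Theorem 4** (*unrestricted rate*). *Assume Conditions A1–A2 and $n\ge D$. Put $b_0=\max(\epsilon^{1/\gamma},\sqrt{D/n})$. Some estimate satisfies $\mathrm E\|\widetilde\beta-\beta\|_\star\le Cb_0$ uniformly over $\beta\in\mathcal B$ and $\mathcal P_\epsilon(\beta)$. Every estimate has error exceeding $cb_0$ with probability at least $1/3$ under one of these laws.*

**Corollary 1** (*exact order*). *Assume Conditions A1–A2 and $n\ge D$. For a class of losses, let $\mathcal R$ be the infimum of the radii $b$ for which some loss in the class and some penalty give $\mathrm P(\mathrm{Err}>b)<1/3$ under all the laws above. Then*

$$\mathcal R\asymp\sqrt{D/n}+\min\{(\epsilon\Lambda)^{1/\gamma},\ \epsilon^{1/(1+\gamma)}\}$$

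*in each of the following settings:*

1. *monotone losses in Case F;*
2. *monotone losses in Case Q, if $n\epsilon\ge CD$;*
3. *$A$-regular losses with Gaussian covariates in either case, for any sufficiently large fixed $A$.*

This follows from Theorems 1–4. In settings 1 and 3, whenever the sample size condition of Theorem 1 or 2 fails, we have $b_*\le C\sqrt{D/n}$, and Theorem 4 supplies the lower bound.

## 6 Discussion

Within the classes considered, a suitably chosen robust-BD is rate-optimal, but loss minimization itself falls short of the minimax rate. Improving on (4) requires leaving these classes. One route is to let the weight of an observation depend on the other observations, as in the covariate filtering of Pensia et al. (2020).

The results have four limitations.

(a) They do not cover sample-dependent weight functions or penalties tuned using the responses. Some restriction is necessary, since a response-dependent penalty can reproduce any pilot estimate.

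(b) They concern global minimizers. We do not claim that the estimates in Theorems 3 and 4 are computable in polynomial time.

(c) Losses that are neither monotone nor regular are not treated.

(d) For nonsmooth monotone losses in Case Q, the exact order when $n\epsilon<CD$ is left open.

## Appendix: Conditions and proofs

### Conditions and notation

**A1.** The coordinates of $X$ are independent, with mean zero and variance one. Each has a density bounded by $Ke^{-t^2/K}$ and satisfies the Poincaré inequality $\mathrm{var}f(X_j)\le K\mathrm Ef'(X_j)^2$.

**A2.** The functions $m$ and $\sigma$ are continuously differentiable, with $m'>0$ and $\sigma>0$. Each of $m'$, $\sigma$, $|\sigma'|$ and $1/\sigma$ is at most $Ke^{K|t|}$.

Events involving minimizers are assumed measurable. By A1, we may fix $0<c_1\le1/(10K)$ such that

$$\mathrm E\exp\{8c_1(X^Tu)^2\}\le2\qquad(\|u\|_2\le1).\tag{6}$$

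The Poincaré inequality tensorizes, so $\mathrm E(\|X\|_{(s)}-\Lambda)^2\le2\,\mathrm{var}\|X\|_{(s)}\le2K$. Hence

$$\mathrm P(X\notin\mathcal G)\le8K/\Lambda^2,\qquad\mathcal G=\{x:\Lambda/2\le\|x\|_{(s)}\le2\Lambda\}.\tag{7}$$

Let $\mathcal N$ be a union of $1/2$-nets of the unit spheres of all coordinate subspaces of dimension at most $s$, with $|\mathcal N|\le5^s(ep/s)^s\le e^{3D}$. Sorting $v$ into blocks of $s$ coordinates writes it as a sum of $s$-sparse vectors whose Euclidean norms total at most $2\|v\|_\star$ (Plan & Vershynin, 2013). Thus, for every seminorm $f$,

$$\sup_{\|v\|_\star\le1}f(v)\le4\max_{u\in\mathcal N}f(u),\qquad |x^Tv|\le2\|x\|_{(s)}\|v\|_\star.\tag{8}$$

### Four lemmas

**Lemma 1** (*close response laws*). *For all $t_1,t_2$, the model allows response laws at these linear predictors, measurable in $(t_1,t_2)$, whose total variation distance is at most $Ce^{C(|t_1|+|t_2|)}|t_1-t_2|^\gamma$.*

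*Proof.* In Case F the density satisfies $\partial_tp_t=(y-m)m'\sigma^{-2}p_t$. Hence $\int|\partial_tp_t|\le m'/\sigma$, and A2 gives the claim.

In Case Q, write $\mu_i=m(t_i)$ and $\sigma_i=\sigma(t_i)$. We may assume $\Delta=\mu_2-\mu_1>0$.

For $\mathcal Y=\mathbb R$, use the pair of Nishiyama (2022). With $a=\Delta/(\sigma_1+\sigma_2)$, both laws put mass $1/(1+a^2)$ at $\mu_1+a\sigma_1=\mu_2-a\sigma_2$. Their remaining masses are at $\mu_1-\sigma_1/a$ and $\mu_2+\sigma_2/a$, respectively. The moments are correct and the distance is at most $a^2$.

For counts, the required value of $\mathrm EY(Y-1)$ is $f_i=\mu_i^2+(\phi-1)\mu_i$. Fix a small $c$. If $\Delta>c\mu_1/(1+\mu_1)$, take negative binomial laws; the trivial bound of one on the distance suffices. Otherwise set

$$L=\Big\lfloor\frac{(\phi-1)\mu_1}{4\Delta}\Big\rfloor\ge\mu_1+\mu_2+\phi,\qquad a=\Delta-\frac{f_2-f_1}{L}\in[0,\Delta].$$

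Let $P_\circ$ be the mixture of $\delta_0$ and a Poisson law with mean $\mu_1-a$ overall and second factorial moment $f_1-2La\ge\mu_1^2+(\phi-1)\mu_1/2$. Its Poisson component has weight $(\mu_1-a)^2/(f_1-2La)$. Thus its mass at zero is at least $(\phi-1)/(2\mu_1+\phi-1)$. Take

$$P_1=P_\circ+\frac a{2L+1}(\delta_{2L+1}-\delta_0),\qquad P_2=P_\circ+\frac{a+\Delta}{L+1}(\delta_{L+1}-\delta_0).$$

Each displaced mass is at most $8\Delta^2/\{(\phi-1)\mu_1\}$, so these are probability measures when $c$ is small. They have means $\mu_i$, second factorial moments $f_i$, and distance at most $C\Delta^2/\mu_1$. □

For $\theta\in\mathbb R^p$ and $h=\delta u$, with $\|u\|_2=1$ and $0<\delta\le1$, couple these laws maximally at $X^T(\theta-h)$ and $X^T(\theta+h)$. This defines a law $\Pi$ for $(X,Y^-,Y^+)$. Under it, $(X,Y^\pm)$ is clean with parameter $\beta_\pm=\theta\pm h$, and

$$\Pi(Y^-\ne Y^+\mid X)\le C\delta^\gamma\exp\{C|X^T\theta|+C|X^Tu|\}.\tag{9}$$

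The next lemma is the usual monotonicity argument for minimizers.

**Lemma 2** (*cancellation of the penalty*). *Let $\widehat\beta_\pm$ minimize (2) for the samples $(X_i,Y_i^\pm)$, which share their covariates. If $\widehat\beta_+$ is not a minimizer for the minus sample, then*

$$\sum_i\{H_i(X_i^T\widehat\beta_+)-H_i(X_i^T\widehat\beta_-)\}>0,\qquad H_i=H_{X_i,Y_i^-,Y_i^+}.\tag{10}$$

*Proof.* Add $\ell_n^-(\widehat\beta_+)>\ell_n^-(\widehat\beta_-)$ and $\ell_n^+(\widehat\beta_-)\ge\ell_n^+(\widehat\beta_+)$. □

**Lemma 3** (*weighted quadratic forms*). *Let $(a_i,Z_i)$ be i.i.d., with $0\le a_i\le1$ and $\mathrm E[a_1e^{c_1(Z_1^Tu)^2}]\le\eta$ for all $u\in\mathcal N$. With probability at least $1-e^{-D}\ge0.98$,*

$$\sum_{i=1}^na_i\{1+(Z_i^Tv)^2\}\le C(n\eta+D)\qquad\text{for all }\|v\|_\star\le1.$$

*Proof.* Convexity in $a_1$ gives $\mathrm E\exp[c_1a_1\{1+(Z_1^Tu)^2\}]\le1+e^{c_1}\eta$. Apply Chernoff's bound with failure probability $e^{-4D}$, take a union over $\mathcal N$, and use (8). □

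**Lemma 4** (*a parameter far from most jumps*). *Fix $b>0$ and an integer $J\ge1$. Let $d_j(x)\ge0$, $j\in\mathbb Z$, be measurable, with sum at most one over each block $\{lJ,\dots,lJ+J-1\}$. Put*

$$\kappa_x(t)=\sum_j\frac{d_j(x)}{1+(j-t/b)^2}\le5.$$

*There is a vector $\theta$, supported on the first three coordinates and with $\|\theta\|_2\le1/2$, such that*

$$\max_{u,u'\in\mathcal N}\mathrm E\Big[\kappa_X(X^T\theta)\,e^{c_1\{(X^T\theta)^2+(X^Tu)^2+(X^Tu')^2\}}\Big]\le C(b+1/J).\tag{11}$$

*Proof.* We bound the integral of the left side over $\theta=(\alpha,0)$, with $\alpha\in\mathbb R^3$ and $\|\alpha\|_2\le1/2$. Since $\mathcal N$ is finite, maximizers $u(\alpha),u'(\alpha)$ can be chosen measurably.

Write $X=(\xi,0)+Z$, where $\xi$ holds the first three coordinates. The exponential in (11) is at most $e^{5c_1\|\xi\|_2^2}f(\alpha)$, where

$$f(\alpha)=\mathrm I(\|\alpha\|_2\le1/2)\exp\big[2c_1\{Z^Tu(\alpha)\}^2+2c_1\{Z^Tu'(\alpha)\}^2\big].$$

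This random function is independent of $\xi$, and (6) gives $\mathrm E\|f\|_{L^2}\le C$.

We now use the Fourier proof of the Radon maximal inequality (Falconer, 1980; Oberlin & Stein, 1982). For a unit vector $\omega$, the image of $f(\alpha)\,d\alpha$ under $\alpha\mapsto\omega^T\alpha$ has Fourier transform $\lambda\mapsto\widehat f(\lambda\omega)$. Its density is therefore at most $R(\omega)=\int_{\mathbb R}|\widehat f(\lambda\omega)|\,d\lambda$. In polar coordinates,

$$\int_{S^2}R(\omega)\,d\omega=2\int_{\mathbb R^3}\frac{|\widehat f(\zeta)|}{\|\zeta\|_2^2}\,d\zeta\le C\|f\|_{L^1}+C\|f\|_{L^2}\le C\|f\|_{L^2}.\tag{12}$$

Here we split at $\|\zeta\|_2=1$, using Cauchy–Schwarz and Plancherel on the outer part.

For every interval $I$, the block condition gives

$$\int_I\kappa_x(t)\,dt=b\int_{\mathbb R}\frac{\sum_jd_j(x)\mathrm I(jb\in I-bv)}{1+v^2}\,dv\le\pi\Big(\frac{|I|}J+2b\Big).$$

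Since $|\xi^T\alpha|\le\|\xi\|_2/2$ on the support of $f$, it follows that

$$\int f(\alpha)\kappa_X(\xi^T\alpha)\,d\alpha\le\pi R\Big(\frac\xi{\|\xi\|_2}\Big)\Big(\frac1J+\frac{2b}{\|\xi\|_2}\Big).$$

Multiply by $e^{5c_1\|\xi\|_2^2}$ and integrate against the density bound $K^3e^{-\|\xi\|_2^2/K}$. The radial integral is at most $C(b+1/J)$, and (12) bounds the angular integral. Taking the expectation over $Z$ finishes the proof. □

### Proof of Theorem 1

Put $b=cb_*$, with $c$ small, and $\eta=b^\gamma\max(b,1/\Lambda)$. By (4), $\eta\le c\epsilon$.

*Step 1: locating the changes of the loss.* Define

$$\nu_x([t,t'])=\sup_{y<y'}\{H_{x,y,y'}(t')-H_{x,y,y'}(t)\}\in[0,\infty].$$

We have $H_{x,y,y''}=H_{x,y,y'}+H_{x,y',y''}$, so by monotonicity the increment increases when $[y,y']$ is enlarged. The supremum is thus a limit along one fixed sequence of pairs. Consequently $\nu_x$ is measurable in $x$ and additive over adjacent intervals.

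Group the cells $I_j=[jb,(j+1)b]$ into blocks of $J=\lceil\Lambda\rceil$ cells. Let $d_j(x)$ be $\nu_x(I_j)$ divided by the $\nu_x$-value of its block. Set $d_j(x)=0$ if that value is zero or infinite. Take $\theta$ from Lemma 4, and put

$$W(x)=[x^T\theta-7b\Lambda,\ x^T\theta+7b\Lambda],\qquad M=\sup_{x\in\mathcal G}\nu_x(W(x)).$$

Assume $M<\infty$ until Step 5.

*Step 2: the outlier.* Choose $z\in\mathcal G$ and $y<y'$ such that $H_{z,y,y'}$ increases by at least $M/2$ over $W(z)$. Some $u\in\mathcal N$ with at most $s-3$ nonzero coordinates satisfies

$$z^Tu\ge\tfrac12\|z\|_{(s-3)}\ge\tfrac14\|z\|_{(s)}\ge\Lambda/8.$$

Set $h=88bu$. Then $z^Th\ge11b\Lambda$, and $\beta_\pm=\theta\pm h\in\mathcal B$ for small $c$.

*Step 3: two contaminated samples.* Let $\mathcal G_h=\{x\in\mathcal G:|x^Th|\le b\Lambda\}$. By (7) and Chebyshev's inequality, $\mathrm P(X\notin\mathcal G_h)\le C/\Lambda^2$. For the event $\mathcal E=\{X\notin\mathcal G_h,\ Y^-\ne Y^+\}$, (9) and Cauchy–Schwarz give

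$$\Pi(\mathcal E)\le Cb^\gamma/\Lambda\le\epsilon/2.$$

Let $\Pi^\pm$ be the image of $\Pi|_{\mathcal E}$ under $(x,y^-,y^+)\mapsto(x,y^\pm,y^\pm)$. Draw $n$ independent triples from the probability measure

$$(1-\epsilon)\{\Pi|_{\mathcal E^c}+\Pi^-+\Pi^+\}+\{\epsilon-(1-\epsilon)\Pi(\mathcal E)\}\,\delta_{(z,y',y)}.$$

The law of $(X_i,Y_i^\pm)$ dominates $1-\epsilon$ times a clean law, so it belongs to $\mathcal P_\epsilon(\beta_\pm)$.

Call an index *planted* if it comes from the last component. Call it *discordant* if it comes from the first and $Y_i^-\ne Y_i^+$. Discordant indices have $X_i\in\mathcal G_h$, and all remaining indices have $H_i=0$. With probability at least $0.98$, there are at least $n\epsilon/4$ planted indices.

*Step 4: comparison.* Suppose $\mathrm{Err}\le b$ for both samples, and take minimizers $\widehat\beta_\pm$. Since $\|\beta_+-\beta_-\|_2>2b$, Lemma 2 applies. By (8),

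$$|x^T(\widehat\beta_\pm-\beta_\pm)|\le4b\Lambda\qquad(x\in\mathcal G).$$

Hence $[z^T\widehat\beta_-,z^T\widehat\beta_+]\supset W(z)$. A planted index has $H_i=-H_{z,y,y'}$, so it contributes at most $-M/2$ to (10).

For a discordant index, both $X_i^T\widehat\beta_\pm$ lie within $5b\Lambda$ of $X_i^T\theta$. Let $I_j$ meet the segment joining them. Its block has length at most $2b\Lambda$ and so lies in $W(X_i)$. Therefore $\nu_{X_i}(I_j)\le Md_j(X_i)$. With $v_\pm=(\widehat\beta_\pm-\theta)/b$, we also have $\|v_\pm\|_\star\le89$ and

$$|j-X_i^T\theta/b|\le1+\max_\pm|X_i^Tv_\pm|.$$

Summing over these cells, the index contributes at most

$$M\kappa_{X_i}(X_i^T\theta)\{3+2(X_i^Tv_+)^2+2(X_i^Tv_-)^2\}.$$

Put $a_i=\mathrm I(i\text{ discordant})\,\kappa_{X_i}(X_i^T\theta)/5$. By (9), (11) and $C|t|\le c_1t^2+C'$,

$$\max_{u'\in\mathcal N}\mathrm E[a_1e^{c_1(X_1^Tu')^2}]\le Cb^\gamma(b+1/J)\le C\eta.$$

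Now apply Lemma 3. On an event of probability at least $0.96$, the supposition that both errors are at most $b$ implies

$$0<M\{C(n\eta+D)-n\epsilon/8\}.$$

This is false when $c$ is small and $n\epsilon/D$ is large. Thus one of the two laws has $\mathrm P(\mathrm{Err}>b)\ge0.48$.

*Step 5: the case $M=\infty$.* The discordant contribution is at most the sum $S$ of the absolute increments of $H_i$ over $W(X_i)$, taken over discordant indices. This variable is finite. Its law depends on $(z,y,y')$ only through $u$, which ranges over a finite set. Choose $M_0$ with $\mathrm P(S\le M_0)\ge0.98$ for all such $u$. In Step 2, choose an increment exceeding $M_0$. One planted index then contradicts (10), and the conclusion follows as before. □

### Proof of Theorem 2

*Part (i).* If $\Lambda$ is bounded by a constant, then $b_*\le C\epsilon^{1/\gamma}$. The two-point argument in the proof of Theorem 4, which is valid for every $n$, then gives the result. So assume $\Lambda$ is large. Put

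$$b=cb_*,\qquad\delta=C_1b,\qquad k=\lceil C_2\delta^2\Lambda^2\rceil.$$

We choose $C_1$ and then $C_2$ large, and finally $c$ small. In particular, $k/\Lambda^2$ can be made as small as required.

*The outliers.* By the Paley–Zygmund and Markov inequalities, $\mathcal A=\{x:1/2\le w(x)\le8\sqrt A\}$ has probability at least $\pi_0=1/(8\sqrt A)$. We claim that there are $z_1,\dots,z_k\in\mathcal A$ with

$$\Big\|\sum_jz_j\Big\|_{(s)}\ge\tfrac12\sqrt k\,\Lambda,\qquad\sum_j(z_j^Tv)^2\le C\Lambda^2\|v\|_\star^2\quad\text{for all }v.\tag{13}$$

For independent standard Gaussian vectors, the first inequality fails with probability at most $e^{-\Lambda^2/32}$, by Gaussian concentration. The second fails with probability at most $e^{-D}$, by Lemma 3 and $k\le\Lambda^2\asymp D$. All $k$ vectors lie in $\mathcal A$ with probability at least $\pi_0^k$, which exceeds the sum of these bounds. This proves the claim.

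Let $u$ be an $s$-sparse unit vector attaining the norm in (13). Set $\theta=0$ and $h=\delta u$. Choose $y,y'$ such that $H=H_{y,y'}$ has $H'(0)\ge1/A$. Draw triples from

$$(1-\epsilon)\Pi+\epsilon\sum_j\pi_j\delta_{(z_j,y',y)},\qquad\pi_j=\frac{\bar w}{k\,w(z_j)},$$

where $\bar w\ge1/2$ is the harmonic mean of the $w(z_j)$.

Let $n_j$ count the $j$th planted point, and put $\omega_j=n_j/(n\epsilon\pi_j)$. Since $\mathrm E\|\omega-\mathbf1\|_2^2\le Ck^2/(n\epsilon)$, we have $\|\omega-\mathbf1\|_2\le Ck/\sqrt{n\epsilon}$ with probability at least $0.98$. Moreover, $k\le1+b_*\Lambda^2$ and $n\epsilon=nb_*^\gamma\max(b_*,1/\Lambda)$. The sample size condition therefore makes $n\epsilon/k$ as large as required.

*The planted contribution.* Suppose both errors are at most $b$, and write $t_j^\pm=z_j^T\widehat\beta_\pm$. By (13), $\|t^\pm\|_2\le C\delta\Lambda$ and

$$\sum_j(t_j^+-t_j^-)\ge(\delta-Cb)\sqrt k\Lambda\ge\delta\sqrt k\Lambda/2.$$

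Taylor's formula at zero and $|H'|\le1$ now give

$$\sum_j\omega_j\{H(t_j^+)-H(t_j^-)\}\ge\frac{\delta\sqrt k\Lambda}{2A}-CA\delta^2\Lambda^2-\frac{Ck\delta\Lambda}{\sqrt{n\epsilon}}\ge\frac{\delta\sqrt k\Lambda}{4A}.$$

Since $n_jw(z_j)=\omega_jn\epsilon\bar w/k$, the planted contribution to (10) is at most

$$-c'n\epsilon\min(1,b\Lambda)\le-c'nb\,b_*^\gamma,$$

where $c'>0$ does not depend on $c$.

*The clean contribution.* Let $a_i$ indicate a non-planted index with $Y_i^-\ne Y_i^+$. By (9) and $\mathrm Ew^4\le A$, we have $\mathrm E\{a_1w^2(X_1)\}\le Cb^\gamma$. Also, Lemma 3 applies with $\eta=Cb^\gamma$. Markov's inequality and Cauchy–Schwarz give, with probability at least $0.96$,

$$\sum_ia_iw(X_i)|X_i^T(\widehat\beta_+-\widehat\beta_-)|\le Cb(nb^\gamma+D).$$

The left side bounds the non-planted contribution to (10). For small $c$ and large $nb_*^\gamma/D$, the total is negative, contrary to Lemma 2. Hence one of the two laws has $\mathrm P(\mathrm{Err}>b)\ge0.47$.

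*Part (ii).* Put $\lambda=\min\{\sqrt p,\epsilon^{-1/(1+\gamma)}\}$. The claimed rate is $b_\circ=(\epsilon\lambda)^{1/\gamma}$, and $b_\circ\lambda\le1$. If $\lambda\le C\Lambda$, part (i) suffices.

Otherwise, since $\mathcal A$ is radial and has probability at least $\pi_0$, it contains a sphere of radius $R\asymp\sqrt p$. On this sphere, $\|z\|_{(s)}$ takes every value in $[R\sqrt{s/p},R]$. Choose $z_1$ on it with $\Lambda'=\|z_1\|_{(s)}\asymp\lambda$.

Repeat the proof with $\Lambda'$ in place of $\Lambda$. For small $c$ we have $k=1$, and (13) follows from (8). Both remaining requirements, that $n\epsilon/k$ and $nb_\circ^\gamma/D$ be large, follow from $n\epsilon\ge CD$. □

### Proof of Theorem 3

Monotonicity follows from (3). Apart from the weight, each $H'_{y,y'}$ is bounded by $2\tau$ and is $C\tau$-Lipschitz. Some pair has $H'_{y,y'}(0)\ge c\tau$, because $\tau=1$ in Case F and $\mathcal Y$ is unbounded in Case Q. Together with $\mathrm Ew\ge1-T^{-2}$, this proves regularity.

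*Population risk.* Write $\beta_0$ for the truth, $\Delta=\beta-\beta_0$ and $t_0=X^T\beta_0$. For $|v|\le T+1$, we claim that

$$g(v)-\mathrm E\{\psi_\tau(r(Y,v))\mid X\}=\Psi(t_0,v)+e,\qquad|e|\le Cb\exp(C|t_0|).$$

Here $\Psi$ has the sign of $v-t_0$, and $|\Psi|\ge c|v-t_0|$ when $|v|,|t_0|\le T$.

In Case F take $e=0$. The claim follows because

$$\partial_t\mathrm E_t\psi_1(r(Y,v))=m'(t)\sigma^{-2}(t)\,\mathrm{cov}_t\{\psi_1(r(Y,v)),Y\}\tag{14}$$

is continuous and positive. In Case Q take $\Psi=\{m(v)-m(t_0)\}/\sigma(v)$, and use $|r-\psi_\tau(r)|\le r^2/\tau=br^2$.

Put $f_\beta=\rho(X,Y,X^T\beta)-\rho(X,Y,X^T\beta_0)$. For $\beta\in\mathcal B$, the event

$$\mathcal F=\{w(X)=1,\ |X^T\beta|\le T,\ |t_0|\le T\}$$

has probability at least $1-3/T^2$. By (6) and Cauchy–Schwarz, we can fix $T$ so that $\mathrm E\{(X^T\Delta)^2\mathrm I_{\mathcal F}\}\ge\|\Delta\|_2^2/2$. Consequently

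$$\mathrm Ef_\beta\ge c\|\Delta\|_2^2-Cb\|\Delta\|_2.\tag{15}$$

*Sampling error.* As a function of $X^T\Delta$, $f_\beta$ vanishes at zero and has Lipschitz constant $L=\min\{2\tau,C(1+|Y|)\}$. For unit $u$ and integers $j\ge2$, A2 and (6) give $\mathrm E|LX^Tu|^j\le j!\,C^j\tau^{j-2}$.

Let $P_n$ be the clean empirical measure and $\varsigma_i$ independent random signs. Symmetrization, the contraction inequality (Ledoux & Talagrand, 1991, Theorem 4.12), (8) and Bernstein's inequality yield

$$\mathrm E\sup_{\beta\in\mathcal B,\ \|\Delta\|_2\le R}|(P_n-P_0)f_\beta|\le CR\,\mathrm E\max_{u\in\mathcal N}\Big|\frac1n\sum_i\varsigma_iL_iX_i^Tu\Big|\le CR\Big(\sqrt{\frac Dn}+\frac{\tau D}n\Big)\le CRb.$$

*Contamination.* At every point $(x,y)$, we have $|f_\beta|\le C\tau\min(1,\Lambda R)$ when $\|\Delta\|_2\le R$. Either contamination mechanism replaces at most $n\epsilon$ observations in expectation. For $R\ge b$, the expected supremum therefore increases by at most

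$$C\epsilon b^{1-\gamma}\min(1,\Lambda b)\,R/b\le CRb,$$

where we used $b\ge b_*$.

Minimizers exist by compactness. If one satisfies $R/2<\|\Delta\|_2\le R$, with $R/b$ sufficiently large, then (15) forces the contaminated supremum to exceed $cR^2$. By Markov's inequality this has probability at most $Cb/R$. Sum over dyadic $R$ and use $\|\Delta\|_\star\le\sqrt2\|\Delta\|_2$. □

### Proof of Theorem 4

*Upper bound.* Put $\tau=b_0^{1-\gamma}$. Define $\zeta(t)=\mathrm E_t\psi_1(r(Y,0))$ in Case F and $\zeta(t)=r(m(t),0)$ in Case Q. By (14) and A2, $\zeta'$ is continuous and $0<\zeta'(t)\le Ce^{C|t|}$. Set

$$\Gamma_u(\beta)=\mathrm E\{\psi_T(X^Tu)\zeta(X^T\beta)\}.$$

Let $\mathcal N'$ be a net of the $2s$-sparse unit vectors with a sufficiently small constant mesh, so that $\log|\mathcal N'|\le CD$. Define $\widetilde\beta$ to minimize over $\mathcal B$ the discrepancy

$$\max_{u\in\mathcal N'}\Big|\frac1n\sum_i\psi_T(X_i^Tu)\psi_\tau(r(Y_i,0))-\Gamma_u(\beta)\Big|.$$

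At the truth, its expectation is at most $Cb_0$. Indeed, sampling contributes $C(\sqrt{D/n}+\tau D/n)$ by Bernstein's inequality, and contamination contributes $C\epsilon\tau$. Clipping contributes $C/\tau$ in Case Q and zero in Case F.

For $u=\Delta/\|\Delta\|_2$, the integrand of $\Gamma_u(\beta)-\Gamma_u(\beta_0)$ is nonnegative. Restrict it to the event that $|X^Tu|$, $|X^T\beta|$ and $|X^T\beta_0|$ are at most $T$. As in (15), this gives the lower bound $c\|\Delta\|_2$. Replacing $u$ by $u'$ changes the difference by at most $C\|u-u'\|_2\|\Delta\|_2$, so the bound persists at a point of $\mathcal N'$. The triangle inequality proves the upper bound.

*Lower bound.* Take $\theta=0$ and $h=c\epsilon^{1/\gamma}e_1$. By (9), the two clean laws $P^\pm$ are within total variation distance $\epsilon$. The measure $(1-\epsilon)(P^-\vee P^+)$ then has mass at most one. Completing it to a probability gives a law in both $\mathcal P_\epsilon(h)$ and $\mathcal P_\epsilon(-h)$. For one of these two parameters, the error is at least $\|h\|_2$ with probability at least $1/2$.

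The term $\sqrt{D/n}$ follows from the standard Fano argument. Use the exponential family in Case F, normal laws for real responses in Case Q, and negative binomial laws for counts. The last are compound Poisson with a fixed jump law and rate proportional to the mean. In each case A2 and (6) bound the Kullback–Leibler divergence per observation by $C\|\beta-\beta'\|_2^2$ on $\mathcal B$.

There are at least $\max(8,e^{cD})$ $s$-sparse unit vectors at mutual distance at least $c$, by the sparse Varshamov–Gilbert bound (see Raskutti et al., 2011). Scale them by a small multiple of $\sqrt{D/n}$ and apply Fano's inequality. □
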